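# Learning Sparse Linear Causal Structures with Smoothed Noise in Almost Linear Time, One Variable at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-and-merge methods for causal discovery raise two questions. Can splitting bring the running time close to linear in the number $n$ of variables? How many samples are needed if the split goes all the way down to single variables?

We study both for linear non-Gaussian acyclic models with bounded degree, bounded variables, and edge weights bounded away from zero and infinity. The noise densities are smooth on an interval, positive at its ends, and independently perturbed by small random Fourier series.

For the first question, we give an algorithm that recovers the exact directed graph with high probability in time $n\exp(O(\sqrt{\log n}))=n^{1+o(1)}$. It uses $\exp(O(\sqrt{\log n}))$ samples of each variable, never needs two variables to be observed together, and does not assume faithfulness. If unknown Gaussian errors of bounded variance are added, both bounds hold with $(\log n)^{2/3}$ in place of $\sqrt{\log n}$.

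For the second question, we show that $\exp(\Omega(\sqrt{\log n}))$ samples are necessary in this class when the variables are sampled separately. Drawing the noise densities i.i.d. from any other distribution on the same smoothness class cannot lower the exponent $1/2$ over all bounded-degree models.

## Introduction

Learning a causal graph becomes expensive as the number $n$ of variables grows. A natural remedy is to split the variables into small subsets, solve each subset, and merge the results. The CAPA method of Zhang et al. (2019) does this with low-order conditional independence (CI) tests, and uses non-Gaussian noise to orient the edges.

Two obstacles limit this strategy. First, finding the split is itself costly. CAPA starts by testing every pair of variables, so it takes quadratic time even when the graph has only $O(n)$ edges. Second, its subsets must keep adjacent variables together, because an edge is detected through the dependence between its endpoints. The two obstacles have the same origin: one must first find out which variables belong together.

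We avoid this search. In a linear model, the moment generating function of a variable is a product of rescaled moment generating functions of noise terms. Each noise term therefore leaves a scaled copy of its complex zeros in every variable that it affects. If the noise densities differ slightly at random, about $\sqrt{\log n}$ zeros, each known to about $\sqrt{\log n}$ digits, distinguish one noise term from all the others. Related variables can then be found by dictionary lookup.

We call the resulting method **ZEMA** (**ZE**ro **MA**tching). For the smoothed sparse models of Definition 1, we prove two results.

1. ZEMA recovers the directed acyclic graph (DAG) exactly, and its weights to any fixed accuracy, with probability at least $1-1/n$. It takes time $n^{1+o(1)}$ and needs only $\exp(O(\sqrt{\log n}))$ samples of each variable (Theorem 3).
2. When the variables are sampled separately, this sample size is optimal up to the constant in the exponent (Theorem 4).

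To our knowledge, this is the first almost-linear-time guarantee for learning bounded-degree DAGs of arbitrary shape, even among methods that use joint samples. The price is the assumption on the noise, which is stronger than non-Gaussianity. The results are asymptotic and their constants are large.

## Related Work

Recursive decomposition was developed by Xie and Geng (2008), Cai, Zhang, and Hao (2017), and Zhang et al. (2019). Mokhtarian et al. (2025) learn the Markov equivalence class with $O(n^2)$ CI tests at bounded in-degree. Franquesa Monés, Zhang, and Uhler (2026) use $n^{O(s)}$ tests, where $s$ is the largest undirected clique size in the essential graph. CI tests between pairs of variables cannot go below quadratic, since every pair must be tested to tell the empty graph from all one-edge graphs.

Non-Gaussian noise identifies the whole DAG (Shimizu et al. 2006; 2011). Wang and Drton (2020) recover it from polylogarithmically many joint samples under sparsity and a faithfulness-type condition. These algorithms also take at least quadratic time.

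Correlated pairs can be found in subquadratic time (Valiant 2015; Karppa, Kaski, and Kohonen 2018), but the exponents of these methods exceed one. Lugosi et al. (2021) use nearly linearly many covariance queries to learn connected undirected models with tree-like structure.

Another line of work concerns variables that are not all observed together. Huang et al. (2020) combine data sets over different sets of variables. Azadkia and Balabdaoui (2024) and Balabdaoui, Slawski, and Steffani (2025) study a single linear regression whose response is sampled separately from its covariates.

The closest earlier idea is to recognize a noise term by its distribution. Sturma et al. (2023) do so across unpaired domains, each of which must have at least as many observed variables as latent parents. Schkoda, Robeva, and Drton (2024) align noise cumulants across pairs of variables. We use this idea when a part is a single variable that mixes many noise terms, and we control its cost as $n$ grows.

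Several of our tools are borrowed. Zeros have long been used to decompose distributions (Linnik and Ostrovskii 1977) and in blind deconvolution (Lane and Bates 1987). Our dictionary is a form of geometric hashing (Lamdan and Wolfson 1988), and the noise model follows smoothed analysis (Spielman and Teng 2004). Lemma 1 uses the argument of Combes and Thomas (1973). Lemma 3 adapts the classical minimum modulus estimate (Levin 1996).

## The ZEMA Method

### The Framework

Fix an integer $\Lambda\ge2$. A probability density $p$ on $[-1,1]$ is *regular* if it is twice continuously differentiable there, $|p|,|p'|,|p''|\le\Lambda$, and $p(\pm1)\ge1/\Lambda$.

**Definition 1** *A **smoothed sparse model** is a system $x=Bx+\varepsilon$ on a DAG $G$ with nodes $V=\{1,\dots,n\}$, where $B_{jk}\ne0$ iff $k\to j$, such that:*

1. *Each node has at most $\Lambda$ neighbors, and each nonzero weight has $1/\Lambda\le|B_{jk}|\le\Lambda$. The matrix $A=(I-B)^{-1}$ satisfies $\sum_s|A_{js}|\le\Lambda$ for all $j$.*
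2. *$\varepsilon_s=c_s+\sigma_su_s$ with $\sigma_s\ge1/\Lambda$ and $|c_s|+\sigma_s\le1$, where the $u_s$ are independent with regular densities $p_s$.*
3. *The densities are drawn once, before the data, as*
$$p_s(u)=p_s^0(u)+\sum_{k\ge1}\operatorname{Re}\big(\xi_{s,k}e^{-\mathrm i\pi ku}\big).$$
*Here $B,c_s,\sigma_s,p_s^0$ are deterministic. The $\xi_{s,k}$ are independent complex random variables, and $\xi_{s,k}$ has a density bounded by $e^{\Lambda k}$. Almost surely the series converges absolutely and $p_s$ is regular.*

For example, all $p_s^0$ may be the same uniform or truncated Gaussian density, with $\xi_{s,k}$ uniform on a disc of radius $r2^{-k}$ or $rk^{-4}$. Any sufficiently small fixed $r>0$ is allowed, with $\Lambda$ depending on $r$. The bound on $A$ gives $|x_j|\le\Lambda$, and it holds whenever $\sum_k|B_{jk}|\le1-1/\Lambda$ for all $j$. Effects along different paths may cancel.

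The learner knows $\Lambda$ and receives $N$ i.i.d. samples of each variable. The $n$ lists may be the columns of an ordinary data matrix. They may also be *unlinked*, that is, mutually independent given the model. We treat two cases.

- In the *clean case*, $x_j$ is observed. Put $K=J=\lceil(\log n)^{1/2}\rceil$.
- In the *Gaussian case*, we observe $x_j$ plus an independent $\mathcal N(0,v_j)$ error, with $v_j\le\Lambda$ unknown. Errors may be correlated across variables, so this covers Gaussian hidden confounders as well as measurement error. Put $K=\lceil(\log n)^{1/3}\rceil$ and $J=K^2$.

In both cases $K\le J$ and $KJ\ge\log n$. Let $\theta>0$ be the desired accuracy of the weights. All constants depend only on $\Lambda$ and $\theta$, and $n$ is assumed sufficiently large in terms of them.

Let $M_j(z)=Ee^{zx_j}$ and $g_s(z)=Ee^{zu_s}$. Independence of the noise gives
$$M_j(z)=\prod_s e^{c_sA_{js}z}\,g_s(\sigma_sA_{js}z).\tag{1}$$
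We will often use the following consequence of Jensen's formula: the moment generating function of a variable bounded by $\gamma$ has at most $e\gamma r$ zeros in $|z|\le r$.

**Example 1.** Let $x_1=\varepsilon_1$ and $x_2=wx_1+\varepsilon_2$, and let $Y_s$ be the zero set of $Ee^{z\varepsilon_s}$. Then $M_1$ vanishes on $Y_1$, and $M_2$ vanishes on $(Y_1/w)\cup Y_2$. The shared pattern reveals $w$. The unshared pattern $Y_2$ shows that $x_2$ is the effect.

Alg. 1 outlines the method.

**Algorithm 1** ZEMA

```
Input:  N samples of each variable.
Output: The DAG and its weights.
1: Summarize each variable j by a set Z_j of approximate zeros of M_j.
2: Use a dictionary to find patterns shared, up to scale, by the sets Z_j.
3: Order the variables and select one pattern for each, which estimates A.
4: Recover B by sparse back-substitution.
```

The thresholds of the method come from the following lemma.

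**Lemma 1** *For every $t>0$, the number of entries of modulus at least $t$ in a column of $A$ is bounded in terms of $t$ and $\Lambda$. Moreover, $\sum_{s:|A_{js}|<t}|A_{js}|\to0$ as $t\to0$, uniformly over $j$, $n$ and the model.*

*Proof:* Fix $j$ and restrict to its connected component, outside which $A_{js}=0$. Let $\|\cdot\|$ be the maximum absolute row sum, and define $\nu>0$ by $\Lambda^2(e^\nu-1)=1/(2\Lambda)$. Let $S$ be diagonal with $S_{kk}=e^{\nu\operatorname{dist}(j,k)}$, where distance is measured in the skeleton.

Distances change by at most one along an edge, so $\|S^{-1}BS-B\|\le1/(2\Lambda)$. Since $\|A\|\le\Lambda$, a Neumann series gives $\|S^{-1}AS\|\le2\Lambda$. Row $j$ of this bound reads
$$\sum_s|A_{js}|e^{\nu\operatorname{dist}(j,s)}\le2\Lambda .$$
Thus $|A_{js}|\ge t$ bounds $\operatorname{dist}(j,s)$. A ball of radius $r$ has at most $(\Lambda+1)^r$ nodes, which proves the first claim. The sum in the second claim is at most $2\Lambda e^{-\nu r}+t(\Lambda+1)^r$ for every $r$. ∎

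Choose constants $\mu\in(0,1]$ and $\tau>0$ such that, for all $j$,
$$\sum_{s:|A_{js}|<\mu}|A_{js}|\le\frac1{120\Lambda},\qquad \tau\le\frac{\mu}{2\Lambda},\qquad 2\tau(1+\Lambda^2)(\Lambda+2)^\Lambda<\min\Big\{\theta,\frac1{2\Lambda}\Big\}.\tag{2}$$
Let the constant $D$ bound the number of entries of modulus at least $\tau/2$ in a column of $A$. Put
$$a=\frac{30\Lambda^2}{\tau\mu},\qquad R=aK,\qquad h=\Big\lfloor\frac{\mu K}{4\Lambda}\Big\rfloor,\qquad\delta=e^{-bJ}.$$
The constant $b\ge1$ will be fixed in Theorem 2.

### Summarizing Single Variables

We first locate the zeros contributed by one noise term. For an integer $l$, let $Q_l$ be the box given by $|\operatorname{Re}z|\le1+\log\Lambda$ and $|\operatorname{Im}z-\pi l|\le1/2$.

**Lemma 2** *There are constants $l_0\ge1$ and $r_0$ such that $g_s$ has exactly one zero $z_{s,l}$ in $Q_l$ for each $|l|\ge l_0$, and all its other zeros have modulus at most $r_0$. Moreover, $z_{s,-l}=\overline{z_{s,l}}$.*

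*Proof:* Write $p=p_s$ and $\kappa=\frac12\log(p(-1)/p(1))$, so $|\kappa|\le\log\Lambda$. Two integrations by parts give
$$\Big|zg_s(z)-2\sqrt{p(1)p(-1)}\,\sinh(z-\kappa)\Big|\le\frac{4\Lambda e^{|\operatorname{Re}z|}}{|z|}.$$
Outside the open discs of radius $1/2$ centered at the points $\kappa+\mathrm i\pi l$, the $\sinh$ term has modulus at least a positive constant times $e^{|\operatorname{Re}z|}$. For large $|z|$ it exceeds the right side. Hence $g_s$ has no large zero outside the discs, and by Rouché's theorem it has exactly one in each distant disc. The box $Q_l$ contains the $l$-th disc and meets no other. The symmetry holds because $p$ is real. ∎

The *marks* of $s$ are the points $y=z_{s,l}/\sigma_s$ with $|y|\le11\Lambda^2K$. Their imaginary parts are at least $2$ apart. By (1), $y/A_{js}$ is a zero of $M_j$ whenever $A_{js}\ne0$.

An individual zero of $M_j$ can be unstable, because zeros from many noise terms may cluster around it. The next lemma shows that this affects few members of a well-separated set. Call a subset of the disc $|z|\le R$ *spread* if the imaginary parts of its points are at least $1/a$ apart.

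**Lemma 3** *For all constants $b_1,c>0$ there is a constant $C$ with the following property. Let $f$ be entire, with $f(0)=1$ and $|f|\le e^{7\Lambda R}$ on $|z|\le6R$. If $|f|\le e^{-CJ}$ on a spread set, then fewer than $cK$ points of that set are farther than $e^{-b_1J}$ from every zero of $f$.*

*Proof:* Let $\omega_1,\dots,\omega_m$ be the zeros in $|z|\le2R$, with multiplicity. Jensen's formula gives $m\le7\Lambda R$. Write
$$f(z)=f_1(z)\prod_{k=1}^m\frac{z-\omega_k}{2R}.$$
Then $|f_1(0)|\ge1$, and the maximum principle gives $|f_1|\le e^{7\Lambda R}$ on $|z|\le4R$. So $7\Lambda R-\log|f_1|$ is nonnegative and harmonic on $|z|<2R$. Harnack's inequality yields $|f_1|\ge e^{-14\Lambda R}$ on $|z|\le R$.

Suppose that $r=\lceil cK\rceil$ points $w_1,\dots,w_r$ of the set are farther than $e^{-b_1J}$ from every zero. Fix $\omega_k$ and order these points by distance from it. Since they are spread, the $t$-th is at distance at least $(t-1)/(2a)$. Therefore
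$$\prod_{t=1}^r\frac{|w_t-\omega_k|}{2R}\ge\frac{e^{-b_1J}}{2R}\cdot\frac{(r-1)!}{(4aR)^{r-1}}\ge e^{-C_1J}$$
for a constant $C_1>0$, because $r$ and $R$ are both of order $K\le J$.

Multiplying over $k$ shows that some $w_t$ has $|f(w_t)|\ge\exp(-14\Lambda R-C_1Jm/r)$. Since $m/r=O(1)$, this exceeds $e^{-CJ}$ for a large enough $C$, a contradiction. ∎

**Step 1.** Clip the samples of variable $j$ to $[-U,U]$ and compute their empirical moments $\hat m_0=1,\hat m_1,\dots,\hat m_q$. Approximate the roots of $\hat M_j(z)=\sum_{r\le q}\hat m_rz^r/r!$ to within $\eta$. Let $Z_j$ consist of the approximations of modulus at most $R$.

**Theorem 1** *For every constant $b$, one can choose $U$, $q=O(J)$, $\eta=e^{-O(J)}$ and $N=e^{O(J)}$ so that, for any regular noise densities, the following hold for all $j$ with probability at least $1-1/(2n)$.*

*(a) In every spread set of zeros of $M_j$ of modulus at most $R-1$, all but at most $h/2$ points lie within $\delta$ of $Z_j$.*

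*(b) In every spread subset of $Z_j$, all but at most $h/2$ points lie within $\delta$ of a zero of $M_j$.*

*Proof:* Let $\eta=e^{-b'J}$ for a large constant $b'$. Put $F_j(z)=e^{-v_jz^2/2}\hat M_j(z)$, with $v_j=0$ in the clean case. This function has the same zeros as $\hat M_j$. We first ensure that
$$|F_j-M_j|\le\eta\quad\text{on }|z|\le6R.\tag{3}$$
The observed variable $\tilde x_j$ has moment generating function $e^{v_jz^2/2}M_j(z)$. In both cases $|e^{-v_jz^2/2}|\le e^{O(J)}$ on this disc. It therefore suffices to make each of the following three errors at most $e^{-CJ}$, for a prescribed constant $C$.

- *Clipping.* In the clean case, $U=\Lambda$ causes no error. In the Gaussian case the error is at most $2e^{-RU}Ee^{7R|\tilde x_j|}\le e^{-RU+O(K^2)}$, so some $U=O(K)$ suffices. In both cases $RU=O(J)$.
- *Truncating the series.* The error is at most $\sum_{r>q}(6RU)^r/r!\le e^{-q+6eRU}$, so some $q=O(J)$ suffices.
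- *Sampling.* By Hoeffding's inequality, every $\hat m_r$ of every variable is within $tU^r$ of its mean, except with probability $2nqe^{-Nt^2/2}$. The resulting error is at most $te^{6RU}$. Take a sufficiently small $t=e^{-O(J)}$ and $N=\lceil2t^{-2}\log(4n^2q)\rceil=e^{O(J)}$.

Given (3), both $F_j$ and $M_j$ satisfy the growth hypothesis of Lemma 3. We use that lemma with $b_1=b+1$ and $c=\mu/(10\Lambda)$, so that $cK\le h/2$.

At a zero of $M_j$ in $|z|\le R$ we have $|F_j|\le\eta$. For large $b'$, the lemma applied to $F_j$ gives (a), since $e^{-b_1J}+\eta\le\delta$.

A point of $Z_j$ is within $\eta$ of a zero of $F_j$. At such a point, (3) and the bound $|M_j'(z)|\le\Lambda e^{\Lambda|z|}$ give $|M_j|\le\eta(1+\Lambda e^{\Lambda(R+1)})$. For large $b'$, the lemma applied to $M_j$ gives (b). ∎

Rounding each $\hat m_r$, $r\ge1$, to accuracy $tU^r$ only doubles the sampling error, so we may do so. In the clean case, a variable is thus reduced to $O(J^2)=O(\log n)$ bits.

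### Merging the Summaries

**Step 2.** A *pattern* of variable $i$ is a set $P$ of $K$ points of $Z_i$ in the annulus $K\le|\zeta|\le10\Lambda K$, with imaginary parts at least $1$ apart. The candidate scales are
$$\Gamma=\{\rho\in\delta\mathbb Z:\ \tau/4\le|\rho|\le2/\tau\}.$$

Divide the plane into square cells of side $K^2\delta$. Let $\mathcal C_{j,\rho}$ consist of the cells containing a point of $\rho Z_j$, together with their eight neighbors. We say that $(j,\rho)$ *matches* a point $\zeta$ if the cell of $\zeta$ belongs to $\mathcal C_{j,\rho}$. Thus a point within $K^2\delta$ of $\rho Z_j$ is matched, and a matched point is within $3K^2\delta$ of $\rho Z_j$.

A variable $j\ne i$ is a *partner* of $P$ if $(j,\rho)$ matches at least $h$ points of $P$ for some $\rho\in\Gamma$ with $|\rho|\ge\tau$. We *accept* $P$ if both of the following hold:

- $P$ has at most $D$ partners.
- For each partner $j$, there is $\rho_j\in\Gamma$ such that $(j,\rho_j)$ matches at least $K-h$ points of $P$.

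For an accepted pattern we record one such $\rho_j$ per partner.

To rule out accidental matches, we need the zeros of a noise term to be unpredictable.

**Lemma 4** *Let $I$ be a set of integers in $[l_0,T]$. For any points $w_l$ and any $t>0$,*
$$\Pr\big(|z_{s,l}-w_l|\le t\text{ for all }l\in I\big)\le\big(te^{O(T)}\big)^{2|I|}.$$

*Proof:* Projecting $w_l$ onto $Q_l$ does not increase its distance from $z_{s,l}$, so assume $w_l\in Q_l$. Since $|g_s'|\le e\Lambda$ on $Q_l$, the event implies $|g_s(w_l)|\le e\Lambda t$ for all $l\in I$.

Condition on the $\xi_{s,k}$ with $k\notin I$. Put $\xi_{s,-k}=\overline{\xi_{s,k}}$ and $w_{-l}=\overline{w_l}$. For $l\in\pm I$, the value $g_s(w_l)$ is a constant plus $\sum_{k\in\pm I}H_{lk}\xi_{s,k}$, where
$$H_{lk}=\frac{\sinh(w_l-\mathrm i\pi k)}{w_l-\mathrm i\pi k}=\frac{(-1)^k\sinh w_l}{w_l-\mathrm i\pi k},$$
extended by continuity. The rows and columns with negative indices are the conjugate coordinates. Hence the real-affine map $(\xi_{s,k})_{k\in I}\mapsto(g_s(w_l))_{l\in I}$ multiplies volume by $|\det H|$. Cauchy's determinant formula gives
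$$|\det H|=\prod_l|H_{ll}|\ \prod_{l<k}\frac{|w_l-w_k|\cdot\pi|l-k|}{|w_l-\mathrm i\pi k|\,|w_k-\mathrm i\pi l|},$$
with indices in $\pm I$.

Every factor is bounded below by a positive constant. Indeed, $\sinh(w)/w$ has no zero in $Q_0$, and for $l\ne k$ we have $|w_l-w_k|\ge2|l-k|$ and $|w_l-\mathrm i\pi k|=O(|l-k|)$. Since $|I|\le T$, it follows that $|\det H|\ge e^{-O(T|I|)}$.

The coefficients have joint density at most $e^{\Lambda T|I|}$, and the target set has volume $(\pi e^2\Lambda^2t^2)^{|I|}$. Combining these three bounds proves the lemma. ∎

**Theorem 2** *There is a constant $b$ such that the following holds with probability at least $1-1/(2n)$ over the noise densities. Whenever $i,j,s\in V$ and $\rho\in\Gamma$ satisfy*
$$|A_{is}|\ge\mu\quad\text{and}\quad|\rho-A_{js}/A_{is}|>\tau/8,$$
*fewer than $h/2$ marks of $s$ lie within $\delta'=4\Lambda K^2\delta$ of the set $\{\rho A_{is}\omega:M_j(\omega)=0\}$.*

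*Proof:* Implied constants in this proof do not depend on $b$. Fix $i,j,s,\rho$, and put $\alpha=\rho A_{is}$ and $r=\lceil h/30\rceil$. Then $|\alpha|\ge1/a$ and $|\alpha-A_{js}|\ge1/a$. Write $z_l=z_{s,l}$.

Suppose that at least $h/2$ marks are within $\delta'$ of points $\alpha\omega$ with $M_j(\omega)=0$. These zeros $\omega$ have modulus $O(K)$. Each comes from a factor of (1), so one of the following two cases applies to at least $h/4$ marks.

*Case 1: $\omega$ comes from a noise term other than $s$.* Condition on all densities except $p_s$. By Jensen's formula, the other factors have $O(K)$ zeros in the relevant disc, and these are now fixed. By conjugate symmetry, at least $r$ of the marks have positive index. There are $(O(K^2))^r$ ways to choose $r$ indices and their targets. By Lemma 4, this case has probability at most $(\delta e^{O(K)})^r$.

*Case 2: $\omega$ comes from $s$ itself.* Then $A_{js}\ne0$. Put $\lambda=\alpha/A_{js}$, so that $|\lambda|$ and $|\lambda-1|$ are at least $1/(a\Lambda)$. Each mark in question satisfies $|z_l-\lambda z'|\le\delta'$ for some zero $z'$ of $g_s$.

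One $z'$ serves at most one mark. By Lemma 2 and Jensen's formula, only $O(1)$ zeros of $g_s$ are not of the form $z_{l'}$. Discard these and use conjugate symmetry. There remain at least $h/10$ positive indices $l$ with
$$|z_l-\lambda z_{l'}|\le\delta'\tag{4}$$
for some $l'$. Here $l$, $|l'|$ and $|\lambda|$ are all $O(K)$.

The map $l\mapsto|l'|$ is injective, since the boxes are separated. So each group $\{l,|l'|\}$ meets at most two others, and we can select $r$ disjoint groups. There are $(O(K^2))^r$ choices for their pairs $(l,l')$. The equality $l'=l$ is impossible, because $|\lambda-1||z_l|>\delta'$. Two kinds of group remain.

- If $l'=-l$, the imaginary part of (4) forces $\lambda<0$. The real part then gives $|\operatorname{Re}z_l|\le\delta'$. So $z_l$ lies in one of $O(1/\delta')$ fixed discs of radius $2\delta'$.
- If $|l'|\ne l$, cover $Q_{|l'|}$ by $O(1/\delta'^2)$ discs of radius $\delta'$. By (4), the disc containing $z_{|l'|}$ determines a disc of radius $O(K\delta')$ containing $z_l$.

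Apply Lemma 4 to the union of the groups, with $t=O(K\delta')$, and sum over the discs. A group of the first kind contributes a factor $\delta e^{O(K)}$, and one of the second kind contributes $\delta^2e^{O(K)}$. So this case also has probability at most $(\delta e^{O(K)})^r$.

The total for fixed $(i,j,s,\rho)$ is therefore at most $2(\delta e^{C_2K})^r$, with $C_2>0$ independent of $b$. Take $b=C_2+750\Lambda/\mu$. Since $h\ge\mu K/(5\Lambda)$, this total is at most $2e^{-5KJ}$. There are at most $n^3|\Gamma|\le(5/\tau)e^{3KJ+bJ}$ quadruples. For large $n$, the union bound is below $\frac12e^{-KJ}\le1/(2n)$. ∎

For a pattern $P$ of $i$ and a node $s$ with $|A_{is}|\ge\mu$, let $P_s$ be the set of points of $P$ within $\delta$ of $y/A_{is}$ for some mark $y$ of $s$. Distinct points correspond to distinct marks. Call $s$ a *source* of $P$ if $|P_s|\ge2h$.

**Lemma 5** *On the events of Theorems 1 and 2:*

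*(a) Every pattern has a source.*

*(b) Let $P$ be an accepted pattern of $i$ with source $s$, and let $j\ne i$. If $j$ is a partner, then $|\rho_j-A_{js}/A_{is}|\le\tau/8$. Otherwise $|A_{js}/A_{is}|<2\tau$.*

*(c) Every $i$ has an accepted pattern all of whose partners are descendants of $i$.*

*Proof:* (a) Let $P$ be a pattern of $i$. By Theorem 1(b), all but $h/2\le K/4$ of its points lie within $\delta$ of distinct zeros of $M_i$. These zeros have modulus at most $11\Lambda K$. By (2) and Jensen's formula, the terms with $|A_{is}|<\mu$ supply at most $11eK/120<K/4$ of them.

At most $\Lambda/\mu$ terms remain, so one of them supplies at least $\mu K/(2\Lambda)\ge2h$ zeros. Each has the form $y/A_{is}$ with $g_s(\sigma_sy)=0$ and $\mu(K-1)\le|y|\le11\Lambda^2K$. By Lemma 2, $y$ is a mark.

For (b) and (c) we use two facts about a source $s$ of $P$. Write $\rho^*=A_{js}/A_{is}$, so $|\rho^*|\le1/\tau$.

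*Fact 1. If $|\rho^*|\ge\tau/2$ and $\rho$ is a multiple of $\delta$ nearest to $\rho^*$, then $\rho\in\Gamma$ and $(j,\rho)$ matches all but at most $h/2$ points of $P_s$.*

The points $y/A_{js}$ form a spread set of zeros of $M_j$, of modulus at most $22\Lambda^2K/(\tau\mu)\le R-1$. By Theorem 1(a), all but $h/2$ of them are within $\delta$ of some $\zeta'\in Z_j$. The corresponding $\zeta\in P_s$ has $|\zeta-\rho\zeta'|\le\delta+\delta/\tau+R\delta\le K^2\delta$, so it is matched.

*Fact 2. If $\rho\in\Gamma$ and $(j,\rho)$ matches at least $h$ points of $P_s$, then $|\rho-\rho^*|\le\tau/8$.*

The corresponding points of $Z_j$ have imaginary parts at least $\tau/4$ apart, so they are spread. By Theorem 1(b), at least $h/2$ of them are within $\delta$ of zeros $\omega$ of $M_j$. The associated marks satisfy
$$|y-\rho A_{is}\omega|\le\Lambda(\delta+3K^2\delta+2\delta/\tau)\le\delta'.$$
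Theorem 2 now gives the claim.

(b) For a partner $j$, the pair $(j,\rho_j)$ misses at most $h$ points of $P$. It thus matches at least $h$ points of $P_s$, and Fact 2 applies. If $|\rho^*|\ge2\tau$, Fact 1 shows that $j$ is a partner.

(c) The marks of $i$ with $K\le l<3K$ are $2K$ zeros of $M_i$, with moduli between $K+1$ and $10\Lambda K-1$. By Theorem 1(a), at least $K$ of them are approximated within $\delta$ by points of $Z_i$. This gives a pattern $P$ with $P_i=P$.

By Fact 2, each partner $j$ of $P$ has $|A_{ji}|\ge\tau/2$. So the partners are descendants of $i$, and there are at most $D$ of them. Fact 1 supplies the scales required for acceptance. ∎

### Recovering Directions and Weights

An accepted pattern of $i$ may come from the noise of $i$ or from that of an ancestor. The next step tells them apart.

**Step 3.** Repeatedly select an unselected variable $i$ that has an accepted pattern whose partners have all been selected. Using that pattern, set $\hat A_{ii}=1$, set $\hat A_{ji}=\rho_j$ for its partners, and set the rest of column $i$ to zero.

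**Step 4.** For each $j$, start with no retained variables and go through the $k\ne j$ in order of selection. Compute
$$\beta_k=\hat A_{jk}-\sum_{i\text{ retained}}\beta_i\hat A_{ik}.$$
If $|\beta_k|\ge1/(2\Lambda)$, retain $k$ and output the edge $k\to j$ with weight $\beta_k$.

## Theoretical Analysis

**Theorem 3** *Fix $\Lambda$ and $\theta>0$, and let $n$ be sufficiently large. For every smoothed sparse model, ZEMA returns $G$ exactly and every weight to within $\theta$, with probability at least $1-1/n$ over the noise densities and the data. It uses $e^{O(J)}$ samples of each variable, linked or unlinked, and $ne^{O(J)}$ arithmetic operations. Here $J=O((\log n)^{1/2})$ in the clean case and $J=O((\log n)^{2/3})$ in the Gaussian case.*

*Proof:* Fix $b$ by Theorem 2, and then the parameters of Step 1 by Theorem 1. This gives the sample bound. Both events hold with probability at least $1-1/n$, and we work on their intersection.

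**Correctness and completeness.** Step 3 never stalls. Among the unselected variables, some $i$ has no unselected proper descendant, and Lemma 5(c) makes it eligible.

We show by induction that every source of the pattern used to select $i$ is $i$ itself. Suppose it has a source $s\ne i$. Since $|A_{ss}/A_{is}|\ge1/\Lambda\ge2\tau$, Lemma 5(b) makes $s$ a partner, so $s$ was selected before $i$. By induction and Lemma 5(a), the pattern used for $s$ has source $s$. Since $|A_{is}/A_{ss}|\ge\mu\ge2\tau$, the variable $i$ is a partner of that pattern. So $i$ was selected before $s$, a contradiction.

Lemma 5(b) now gives $|\hat A_{ji}-A_{ji}|\le2\tau$ for all $i,j$. By construction, $\hat A_{ik}=0$ whenever $i$ is selected after $k$.

Next fix $j$. For $k\ne j$, the identity $A=I+BA$ gives
$$B_{jk}=A_{jk}-\sum_{i\ne k}B_{ji}A_{ik}.$$
Replacing $A$ by $\hat A$ changes the right side by at most $e_0=2\tau(1+\Lambda^2)$. After this replacement, only parents of $j$ selected before $k$ contribute to the sum.

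Suppose that, on reaching $k$, Step 4 has retained exactly these parents. Let $t$ be their number and $E_t$ the sum of the absolute errors in their weights. Since $|\hat A_{ik}|\le\Lambda+1$,
$$|\beta_k-B_{jk}|\le e_0+(\Lambda+1)E_t.$$
The right side starts at $e_0$ and grows by a factor of at most $\Lambda+2$ each time a parent is retained. It is thus at most $e_0(\Lambda+2)^\Lambda$, which is below $\min\{\theta,1/(2\Lambda)\}$ by (2). So $k$ is retained exactly when it is a parent, and its weight is accurate to within $\theta$. This continues the induction.

**Time complexity.** Step 1 takes $O(Nq)$ operations per variable for the moments. The roots of a rational polynomial can be approximated in time polynomial in its degree, its bit length and the number of requested digits (Pan 2002). Here that time is polynomial in $J$.

For Step 2, insert every $h$-element subset of $\mathcal C_{j,\rho}$ into a sorted dictionary with label $j$, for all $j$ and all $\rho\in\Gamma$ with $|\rho|\ge\tau$. There are at most $n|\Gamma|2^{9q}=ne^{O(J)}$ insertions. Keep at most $D+2$ distinct labels per key.

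Each variable has at most $2^q$ patterns. For each pattern, look up the at most $2^K$ subsets of $h$ of its cells. If a key has $D+2$ labels, the pattern has more than $D$ partners and is rejected. Otherwise the lookups list all its partners. Checking acceptance then takes at most $D|\Gamma|$ comparisons of sets of size $O(J)$. The logarithmic cost of dictionary operations is absorbed because $\log n\le J^2$.

Step 3 keeps a counter of unselected partners for each accepted pattern, and takes $ne^{O(J)}$ operations.

A nonzero entry of $\hat A$ corresponds to an entry of $A$ of modulus at least $\tau/8$. So each row of $\hat A$ has at most $8\Lambda/\tau$ nonzero entries. In Step 4, $\beta_k=0$ unless $k$ occurs in row $j$ or in the row of a retained variable. Only $O(1)$ values of $k$ need to be visited for each $j$. ∎

## Performance Limits

Some diversity of the noise is essential for unlinked data. If the graph consists of disjoint edges with equal weights and identically distributed noise, the marginals do not say which cause belongs to which effect. The next theorem makes this obstruction quantitative.

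**Theorem 4** *Consider the clean case with $N$ unlinked samples per variable, and let $n$ be sufficiently large. In each setting below, every learner, regardless of running time, recovers $G$ with probability at most $0.6$ on some model.*

*(a) $\Lambda\ge6$ and $N\le\exp(c\sqrt{\log n})$, for an absolute constant $c>0$. The model satisfies Definition 1.*

*(b) $\gamma\in(0,1/2)$ is fixed, $\Lambda$ is a large enough constant in terms of $\gamma$, and $N\le\exp((\log n)^{1/2-\gamma})$. The model satisfies Conditions 1 and 2 of Definition 1, with noise densities drawn i.i.d. from any prescribed distribution on regular densities. The learner may know this distribution.*

*Proof:* More samples only help, so let $N$ be the largest value allowed. Take $c_s=0$ and $\sigma_s=1$. In each setting we construct a weighted DAG with i.i.d. noise densities and a set of *special* nodes, with two properties:

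- Exchanging the labels of two special nodes changes the DAG.
- The possible marginals of the special nodes fall into fewer classes than there are special nodes, and each class has total variation diameter at most $0.1/N$.

These properties suffice. Label the nodes uniformly at random, and condition on the densities attached to the unlabeled nodes. Two special nodes fall in the same class. Pair each labeling with the one that exchanges these two nodes.

The paired DAGs differ, while their data distributions are within $2N\cdot0.1/N=0.2$ in total variation. The two success probabilities therefore sum to at most $1.2$. After averaging over the densities, some fixed labeling has success probability at most $0.6$.

(a) Take $\lfloor n/2\rfloor$ disjoint edges of weight $1$, whose causes are special. Let $p_s^0=1/2$, and let $\xi_{s,k}$ be uniform on the disc of radius $2^{-k}/10$. This satisfies Definition 1 for $\Lambda\ge6$.

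Put $T=\lceil\log_2N\rceil+2$. Classify densities by the squares of side $1/(100NT)$ that contain $\xi_{s,1},\dots,\xi_{s,T}$. Two densities in one class differ pointwise by at most
$$\frac{\sqrt2}{100N}+\frac{2^{-T}}5\le\frac{0.1}N,$$
and hence by at most $0.1/N$ in total variation. There are $\exp(O(\log^2N))$ classes, which is fewer than $\lfloor n/2\rfloor$ for small $c$.

(b) Choose an integer $d\ge2$ with $(1/2-\gamma)(2+1/\log_2d)<1$, and let $\Lambda\ge2d$. Let $m=d^L$ be the least power of $d$ that is at least $2\log N$.

Take $\lfloor n/(2m)\rfloor$ disjoint complete $d$-ary trees of depth $L$. Direct all edges toward the roots, with weight $1/(2d)$, and leave the remaining nodes isolated. The rows of $A$ sum to at most $2$, so Condition 1 holds. The roots are special.

One integration by parts bounds the characteristic function of a regular density by $4\Lambda/|t|$. A root receives $m$ leaf noise terms, each with coefficient $(2d)^{-L}$. Its characteristic function $\varphi$ therefore satisfies
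$$|\varphi(t)|\le\big(4\Lambda(2d)^L/|t|\big)^m.$$
Put $T=\lceil4e\Lambda(2d)^L\rceil=O((\log N)^{1+1/\log_2d})$. Summing over integers gives
$$\sum_{|k|>T}|\varphi(k)|\le2Te^{-m}\le2T/N^2.$$

The law of a root is supported in $[-2,2]$. By Fourier expansion on $[-\pi,\pi]$, two such laws are within $\frac12\sum_{k\in\mathbb Z}|\varphi(k)-\tilde\varphi(k)|$ in total variation. Classify them by the squares of side $1/(100NT)$ that contain $\varphi(1),\dots,\varphi(T)$. Each class has diameter at most $\sqrt2/(100N)+2T/N^2\le0.1/N$.

The number of classes is $\exp(O((\log N)^{2+1/\log_2d}))=n^{o(1)}$, whereas there are $n^{1-o(1)}$ roots. ∎

## Conclusion

For smoothed sparse linear models, split-and-merge causal discovery can be carried down to single variables. The merge becomes a dictionary lookup, and the exact DAG is found with high probability in time $n^{1+o(1)}$. In the clean case, for each fixed $\Lambda\ge6$, the unlinked sample complexity of the class is $\exp(\Theta(\sqrt{\log n}))$.

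With Gaussian errors, our bounds leave the exponent between $1/2$ and $2/3$. The proofs also do not cover general noise laws or nonlinear mechanisms. Whether joint samples permit almost linear time when all noise terms have the same distribution is another question that they leave open.
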